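\documentclass{amsart}
\usepackage{amssymb,hyperref}

\newtheorem{thrm}{Theorem}[section]
\newtheorem{prpstn}[thrm]{Proposition}
\newtheorem{lmm}[thrm]{Lemma}
\newtheorem{crllr}[thrm]{Corollary}
\theoremstyle{definition}
\newtheorem{dfntn}[thrm]{Definition}
\newtheorem{rmrk}[thrm]{Remark}

\newcommand{\R}{{\mathbb R}}
\newcommand{\e}{\varepsilon}
\newcommand{\abs}[1]{\lvert#1\rvert}
\newcommand{\fdim}{\dim_{!}}
\newcommand{\ord}{\operatorname{ord}}
\newcommand{\diam}{\operatorname{diam}}

\begin{document}

\title{Universal consistency of radial rules in metric spaces and factorial dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Pestov has proved that the $k$ nearest neighbour classifier is not universally consistent in any complete separable metric space that fails to be sigma-finite dimensional in the sense of Nagata. We determine how large a space must be before this conclusion can extend to all \emph{radial} rules, those that see only the labels of the sample points and their distances to the query. Say that a space has factorial dimension $\kappa$ if, in the sense of Hausdorff, it takes about $(L!)^\kappa$ sets of diameter $2^{-L}$ to cover it.
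\begin{enumerate}
\item One radial rule is strongly universally consistent in all separable spaces of factorial dimension less than $1$. In these spaces, finite measures are determined by their values on small balls.
\item A compact space of factorial dimension exactly $1$ carries two mutually singular probability measures that agree on all balls. For the resulting noiseless problem, every radial rule has error $1/2$ at every sample size.
\end{enumerate}
This also gives the sharp size threshold for the phenomenon discovered by Davies in 1971. For radial rules in subsets of $\ell^p$, $1\le p\le 2$, the critical dimension is $p$. Finally, we find the critical modulus of continuity for a metric on the real line to defeat all radial rules.
\end{abstract}

\maketitle

\section{Introduction}

The $k$ nearest neighbour ($k$-NN) rule is universally consistent in a complete separable metric space exactly when the space is sigma-finite dimensional in the sense of Nagata. Sufficiency comes from the work of Preiss \cite{preiss83}, Assouad and Quentin de Gromard \cite{AQ}, and C\'erou and Guyader \cite{CG}; see \cite{CKP} for a direct proof. Necessity was recently proved by Pestov \cite{P}. He deduced that the rule fails in the Heisenberg group, and even on the real line with a suitable metric uniformly equivalent to the usual one.

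How far can these negative results be pushed? They do not extend to all learning rules, since every separable metric space admits a universally consistent one \cite{HKSW,GW}. However, the rules of \cite{HKSW,GW} use distances between sample points. To label a point $x$, the $k$-NN rule uses only the pairs $(d(x,X_i),Y_i)$. Call a rule with this property \emph{radial}. Weighted nearest neighbour rules and kernel rules are radial, and they remain so if $k$ or the bandwidth is chosen from the same pairs. We ask when the failure of the $k$-NN rule can be a failure of every radial rule.

The examples in \cite{P} lie on different sides of this question. The Heisenberg group is doubling, and we will see that a radial rule succeeds in it. The metric on the line, on the other hand, is obtained from the compact space of Davies \cite{davies}, in which two distinct measures agree on all small balls.

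So the question is tied to an old problem of measure theory: when is a measure determined by its values on balls? This is known for doubling spaces, for spaces with the Besicovitch covering property, for spaces carrying a uniform measure \cite{christensen}, for separable Banach spaces \cite{PT}, and for subsets of Hilbert space. The recent article of van Delft \cite{vD} surveys these results and gives necessary and sufficient conditions in terms of signed measures and $\lambda$-systems. To our knowledge, it has not been determined how small a Davies-type space can be.

Both questions turn out to have the same answer. It is expressed by a variant of the Hausdorff dimension, the \emph{factorial dimension} $\fdim\Omega$, in which the gauge $2^{-\kappa L}$ of a set of diameter $2^{-L}$ is replaced by $(L!)^{-\kappa}$ (Definition \ref{d:dim}). All spaces of finite Hausdorff dimension have factorial dimension zero.

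\begin{thrm}\label{th:upper}
There is a radial rule $g$ such that the following hold in every separable metric space $\Omega$ with $\fdim\Omega<1$.
\begin{enumerate}
\item The rule $g$ is strongly universally consistent in $\Omega$.
\item If $r_0>0$ and two finite Borel measures satisfy $\mu_0(B)\le\mu_1(B)$ for all closed balls $B$ of radius less than $r_0$, then $\mu_0\le\mu_1$. In particular, finite measures are determined by their values on small balls.
\end{enumerate}
\end{thrm}

Our main example shows that both conclusions break down completely at the value $1$.

\begin{thrm}\label{th:main}
There exist a compact metric space $\Omega$ with $\fdim\Omega=1$ and two mutually singular Borel probability measures $\mu_0,\mu_1$ on $\Omega$ that agree on every ball.

Moreover, if the label $Y$ is a fair coin and $X$ follows the law $\mu_Y$, then the Bayes error is zero, while every radial rule has expected error exactly $1/2$ at every sample size.
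\end{thrm}

One distribution serves for all rules. So it does not help to tune the rule on a separate validation sample, or even to know the distribution.

The critical value depends on the ambient geometry.

\begin{thrm}\label{th:lp}
Let $1\le p\le 2$.
\begin{enumerate}
\item Every $\Omega\subseteq\ell^p$ with $\fdim\Omega<p$ admits a strongly universally consistent radial rule.
\item Some compact $\Omega\subseteq\ell^p$ with $\fdim\Omega=p$ carries a problem with zero Bayes error under which every radial rule has expected error greater than $1/5$ at every sample size.
\end{enumerate}
\end{thrm}

We also obtain a sharp form of Pestov's example on the line. Say that a metric $\rho$ on $\R$ has \emph{exponent $\kappa$} if it is uniformly equivalent to the usual metric and, for all large integers $L$,
\[\abs{s-t}\le (L!)^{-\kappa}\ \Longrightarrow\ \rho(s,t)\le 2^{-L}.\]
Up to an arbitrarily small change of $\kappa$, this is the modulus of continuity $\delta^{1/(\kappa\log_2\log_2(1/\delta))}$.

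\begin{crllr}\label{c:line}
If $\rho$ has an exponent $\kappa<1$, then the rule $g$ is strongly universally consistent in $(\R,\rho)$. There is a metric $\rho$ having every exponent $\kappa>1$, and a problem in $(\R,\rho)$ with zero Bayes error, under which every radial rule has expected error $1/2$ at every sample size.
\end{crllr}

Theorem \ref{th:upper} rests on a differentiation theorem for arbitrary measures (Theorem \ref{th:diff}). A well-known way to differentiate a non-doubling measure is to use only the doubling balls \cite{tolsa,hytonen}. This device is suited to finite Hausdorff dimension, and it is not for that case that we claim novelty. In positive factorial dimension there may be no small doubling balls at all. Instead we average over all scales, giving the radius $r$ the weight $\mu(B(x,r))/\mu(B(x,2r))$. Enlarged balls in the denominator are familiar from \cite{NTV}, and logarithmic averaging of densities from \cite{BF}.

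The proof of Theorem \ref{th:main} borrows two ideas. One is a tree with an atom of the opposite label at each vertex, which goes back to Preiss \cite{preiss79} and drives the proof in \cite{P}. The other is Davies's use of graphs with signed weights. Davies spends a graph with about $M_j^2$ vertices on the $j$-th halving of the scale, and needs $\sum 1/M_j<\infty$, so tuning his parameters only reaches dimension $2$. To reach $1$, we let each atom serve at two consecutive scales, and give it a twin of the opposite sign that hides it from points outside its branch.

Section \ref{s:prelim} fixes the setting, and Section \ref{s:dim} introduces the dimension. Theorems \ref{th:upper}, \ref{th:main} and \ref{th:lp} are proved in Sections \ref{s:upper}, \ref{s:main} and \ref{s:lp}, and Corollary \ref{c:line} in Section \ref{s:line}.

\section{Preliminaries\label{s:prelim}}

\subsection{General setting}
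Throughout, $(\Omega,d)$ is a separable metric space, $B(x,r)$ is the \emph{closed} ball, measures are Borel, and logarithms are to base $2$. The value of a signed measure on a set is called its \emph{charge}.

A learning problem is the law of a pair $(X,Y)\in\Omega\times\{0,1\}$. It is given by the law $\mu$ of $X$ and the regression function $\eta(x)=P[Y=1\mid X=x]$. The error of a classifier $T$ is $P[T(X)\ne Y]$, and the least possible error is the Bayes error. A rule builds a classifier from an i.i.d. sample $(X_i,Y_i)_{i\le n}$. It is \emph{universally consistent} if its expected error tends to the Bayes error under every problem. It is \emph{strongly} universally consistent if the error itself does so almost surely.

\subsection{Radial rules}
\begin{dfntn}
A \emph{radial rule} is a sequence of Borel maps
\[g_n\colon([0,\infty)\times\{0,1\})^n\to[0,1].\]
It gives a point $x$ the label $1$ with probability $g_n\bigl((d(x,X_i),Y_i)_{i\le n}\bigr)$.
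\end{dfntn}

Both of our lower bounds use the following observation.

\begin{lmm}\label{l:blind}
Let $\sigma\ne0$ be a finite signed measure on $\Omega$, and let $\iota$ be an isometric involution of $\Omega$ taking $\sigma$ to $-\sigma$. Let $E$ be an $\iota$-invariant Borel set such that $\sigma(B(x,r))=0$ for all $x\in E$ and $r>0$. Put $\mu=\abs\sigma/\abs\sigma(\Omega)$, and let $\eta$ be the indicator function of the positive part of a Hahn decomposition of $\sigma$. Then every radial rule, at every sample size, errs with probability exactly $1/2$ conditionally on $X\in E$.
\end{lmm}

\begin{proof}
For $x\in E$, the image of $\sigma$ under $d(x,\cdot)$ is zero. Hence $Y_i$ is a fair coin independent of $d(x,X_i)$. Since $\iota$ preserves $\mu$, the variables $d(x,X_i)$ and $d(\iota x,X_i)$ have the same law. Therefore the predictions at $x$ and at $\iota x$ have the same law. But $\eta(\iota x)=1-\eta(x)$ almost everywhere, so the two probabilities of error add up to $1$. Now integrate over $E$.
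\end{proof}

\subsection{Known results that we use}
By the Dvoretzky--Kiefer--Wolfowitz inequality \cite{massart}, the empirical distribution function of $n$ i.i.d. real variables differs from the true one by more than $t$ somewhere with probability at most $2e^{-2nt^2}$.

If $\eta_n$ is an estimate of $\eta$, then the error of the classifier $1_{\{\eta_n>1/2\}}$ exceeds the Bayes error by at most $2\int\abs{\eta_n-\eta}\,d\mu$ (\cite{DGL}, Theorem 2.2).

For $1\le p\le2$, the space $\ell^p$ with the metric $\Vert x-y\Vert_p^{p/2}$ embeds isometrically into a Hilbert space (Schoenberg \cite{schoenberg}).

\section{Factorial dimension\label{s:dim}}

The following is the critical exponent of a family of Hausdorff measures. See \cite{kloeckner} for such exponents in general.

\begin{dfntn}\label{d:dim}
The \emph{factorial dimension} $\fdim\Omega$ is the infimum of all $\kappa>0$ with the following property. For every $\e>0$, the space $\Omega$ is covered by countably many sets $E_i$ with $\diam E_i\le 2^{-L_i}$, where the $L_i$ are positive integers and
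\[\sum_i (L_i!)^{-\kappa}<\e.\]
\end{dfntn}

The dimension of a countable union is the supremum of the dimensions. If $\Omega$ is covered by $(L!)^{\kappa+o(1)}$ sets of diameter at most $2^{-L}$ as $L\to\infty$, then $\fdim\Omega\le\kappa$.

\begin{rmrk}
The factorial and Nagata dimensions are independent of each other. The Heisenberg group has factorial dimension zero. An ultrametric space has Nagata dimension zero, so the $k$-NN rule works in it, yet its factorial dimension may be infinite. Thus Theorem \ref{th:upper} is the best result in terms of size alone, and not a characterization of individual spaces.
\end{rmrk}

\begin{prpstn}\label{p:mass}
Let $\fdim\Omega<\kappa$, and let $\mu$ be a probability measure on $\Omega$. Then for $\mu$-a.e. $x$ there are infinitely many $L$ with $\mu(B(x,2^{-L}))\ge (L!)^{-\kappa}$.
\end{prpstn}

\begin{proof}
Let $Z_N$ be the set of points at which the inequality fails for all $L\ge N$. Take a cover as in Definition \ref{d:dim} with $\e<(N!)^{-\kappa}$, so that all $L_i>N$. If $E_i$ contains a point $x\in Z_N$, then it lies in the ball $B(x,2^{-L_i})$, whose measure is less than $(L_i!)^{-\kappa}$. Hence $\mu(Z_N)\le\e$, and so $\mu(Z_N)=0$.
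\end{proof}

To treat general spaces and $\ell^p$ together, we introduce a parameter.

\begin{dfntn}
Let $1<\lambda\le2$. The space $\Omega$ has \emph{property} $(P_\lambda)$ with constant $M$ if, for all $r>0$, no ball of radius $r$ contains more than $M$ points at pairwise distances greater than $\lambda r$.
\end{dfntn}

Every metric space has $(P_2)$ with $M=1$. The next lemma is a version for measures of the Caro--Wei bound on the independence number of a graph (see \cite{AS}).

\begin{lmm}\label{l:CW}
If $\Omega$ has $(P_\lambda)$ with constant $M$, then for every probability measure $\mu$, every $y\in\Omega$ and every $r>0$,
\[\int_{B(y,r)}\frac{d\mu(x)}{\mu(B(x,\lambda r))}\le 2M.\]
\end{lmm}

\begin{proof}
Let $\delta>0$, $V(x)=\mu(B(x,\lambda r))+\delta$ and $S_1=B(y,r)$. As long as $S_k\ne\emptyset$, choose $x_k\in S_k$ with $V(x_k)\le2\inf_{S_k}V$, and put $S_{k+1}=S_k\setminus B(x_k,\lambda r)$. The integral of $1/V$ over $S_k\setminus S_{k+1}$ is at most $2$. The points $x_k$ are at pairwise distances greater than $\lambda r$, so there are at most $M$ steps. Let $\delta\downarrow0$.
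\end{proof}

\section{Proof of Theorem \ref{th:upper}\label{s:upper}}

In this section $\Omega$ has $(P_\lambda)$ with constant $M$, and $a=\log\lambda\in(0,1]$. We prove both conclusions of Theorem \ref{th:upper} under the assumption $\fdim\Omega<1/a$, with a rule that depends only on $\lambda$. The theorem is the case $\lambda=2$.

\subsection{Averages over scales}
Fix a probability measure $\mu$. We consider only points $x$ in its support, which has full measure. For a finite signed measure $\nu$ and an integer $L\ge2$, put
\[T_L\nu(x)=\int_0^L\frac{\nu(B(x,2^{-u}))}{\mu(B(x,\lambda2^{-u}))}\,du,
\qquad
\tau_L=\Bigl(\frac{\log^3L}{L}\Bigr)^{L/a}.\]
Call $L$ \emph{admissible at $x$} if $\mu(B(x,2^{-L}))\ge\tau_L$.

If $\kappa<1/a$, then $(L!)^{-\kappa}\ge L^{-\kappa L}\ge3\tau_L$ for large $L$. So Proposition \ref{p:mass} shows that, when $\fdim\Omega<1/a$, for $\mu$-a.e. $x$
\begin{equation}\label{eq:often}
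\mu(B(x,2^{-L}))\ge3\tau_L\quad\text{for infinitely many }L.
\end{equation}

\begin{lmm}\label{l:weights}
Let $L$ be admissible at $x$. Then $T_L\mu(x)\ge\log^3L$. Also, for $0<\theta\le a$,
\[\int_0^L\frac{\mu(B(x,2^{\theta-u}))}{\mu(B(x,\lambda2^{-u}))}\,du\le T_L\mu(x)+\frac{\theta L\log L}{a}.\]
\end{lmm}

\begin{proof}
The function $v(u)=-\log\mu(B(x,2^{-u}))$ is non-negative and non-decreasing on $\R$. Hence
\begin{equation}\label{eq:tele}
\int_0^L\bigl(v(u)-v(u-\theta)\bigr)\,du=\int_{L-\theta}^Lv-\int_{-\theta}^0v\le\theta v(L).
\end{equation}
Jensen's inequality and (\ref{eq:tele}) with $\theta=a$ give
\[T_L\mu(x)=\int_0^L2^{-(v(u)-v(u-a))}\,du\ge L\,2^{-av(L)/L}\ge L\tau_L^{a/L}=\log^3L.\]
For the second claim, note that
\[\frac{2^{-v(u-\theta)}-2^{-v(u)}}{2^{-v(u-a)}}\le1-2^{-(v(u)-v(u-\theta))}\le v(u)-v(u-\theta).\]
Integrate, and use (\ref{eq:tele}) together with $v(L)\le(L/a)\log L$.
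\end{proof}

\begin{thrm}\label{th:diff}
Let $f\in L^1(\mu)$. For $\mu$-a.e. $x$,
\[\frac{T_L\bigl(\abs{f-f(x)}\,\mu\bigr)(x)}{T_L\mu(x)}\to0\]
as $L\to\infty$ through the values admissible at $x$.
\end{thrm}

\subsection{Removing a small set}
For $S\subseteq\Omega$ write $S^s=\{y\colon d(y,S)<s\}$. We need a Vitali-type lemma for neighbourhoods of arbitrary sets. It holds in every metric space.

\begin{lmm}\label{l:remove}
Let $\nu$ be a finite positive measure, $F$ a closed set with $\nu(F)=0$, and $\e>0$. There exist $j_0$ and a closed set $A\subseteq F$ with $\mu(F\setminus A)<\e$ such that
\[\nu(S^s)\le\e\,\mu(S^{2s})\quad\text{for all }S\subseteq A\text{ and all }s=2^{-j},\ j\ge j_0.\]
\end{lmm}

\begin{proof}
Choose $j_0$ so that the open $2^{-j_0}$-neighbourhood $U$ of $F$ has $\nu(U)<\e^2$. Put $A_{j_0}=F$.

Given $A_j$, let $s=2^{-j}$, and call $S\subseteq A_j$ \emph{bad} if $\nu(S^s)>\e\mu(S^{2s})$. Take a maximal family of bad sets whose neighbourhoods $S^s$ are pairwise disjoint. It is countable, because these neighbourhoods have positive $\nu$-measure. Let $A_{j+1}$ be $A_j$ with all the corresponding open sets $S^{2s}$ removed. The $s$-neighbourhood of $A_{j+1}$ misses each selected $S^s$. So, by maximality, $A_{j+1}$ has no bad subset at the scale $s$.

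The set $A=\bigcap_jA_j$ therefore satisfies the required inequalities. The neighbourhoods $S^s$ selected at all the stages are pairwise disjoint and lie in $U$. Hence
\[\mu(F\setminus A)\le\sum\mu(S^{2s})\le\e^{-1}\sum\nu(S^s)\le\e^{-1}\nu(U)<\e.\qedhere\]
\end{proof}

\subsection{Proof of Theorem \ref{th:diff}}
It suffices to prove the following claim.

\smallskip
\emph{If $\nu$ is a finite positive measure and $E$ is a Borel set with $\nu(E)=0$, then $T_L\nu(x)/T_L\mu(x)\to0$ along admissible $L$ for $\mu$-a.e. $x\in E$.}
\smallskip

Indeed, for rational $c$ and $\delta>0$, apply the claim to $E=\{\abs{f-c}\le\delta\}$ and $\nu=\abs{f-c}1_{\Omega\setminus E}\,\mu$. For $x\in E$ we have $\abs{f-f(x)}\mu\le2\delta\mu+\nu$. So the upper limit in the theorem is at most $2\delta$ almost everywhere on $E$. For each $\delta$, these sets $E$ cover $\Omega$.

To prove the claim, fix $\e>0$ and a closed $F\subseteq E$ with $\mu(E\setminus F)<\e$. Take $A$ and $j_0$ from Lemma \ref{l:remove}. We split $\nu$ according to the distance from $A$.

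\subsubsection{Points near $A$}
Let $x\in A$, $k\ge j_0$, $u\ge0$, $r=2^{-u}$ and $s=2^{-\lceil u\rceil-k}$. Then $2^{-k-1}r<s\le2^{-k}r$. Put $S=A\cap B(x,r+s)$. Every $y\in B(x,r)$ with $d(y,A)<s$ belongs to $S^s$, and $S^{2s}\subseteq B(x,r+3s)$. Consequently,
\begin{equation}\label{eq:split}
\nu(B(x,r))\le\e\,\mu\bigl(B(x,(1+3\cdot2^{-k})r)\bigr)+\nu\{y\in B(x,r)\colon d(y,A)>2^{-k-1}r\}.
\end{equation}

\subsubsection{Points far from $A$}
Put
\[G_k(x)=\int_0^\infty\frac{\nu\{y\in B(x,2^{-u})\colon d(y,A)>2^{-u-k-1}\}}{\mu(B(x,\lambda2^{-u}))}\,du.\]
A point $y$ contributes to $G_k(x)$ for some $x\in A$ only when $2^{-u-k-1}<d(y,A)\le2^{-u}$. This confines $u$ to an interval of length $k+1$. By Tonelli's theorem and Lemma \ref{l:CW},
\[\int_AG_k\,d\mu\le2M(k+1)\,\nu(\Omega).\]
Thus $\sum_kG_k/k^3$ is integrable over $A$, and $G_k(x)=o(k^3)$ for $\mu$-a.e. $x\in A$.

\subsubsection{$L\to\infty$}
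Let $L$ be large and admissible at such a point $x$, and take $k=\lceil2\log L\rceil$. Then $\theta=\log(1+3\cdot2^{-k})\le5/L^2$. By (\ref{eq:split}) and Lemma \ref{l:weights},
\[T_L\nu(x)\le\e\bigl(T_L\mu(x)+1\bigr)+G_k(x),\qquad G_k(x)=o(\log^3L)=o(T_L\mu(x)).\]
So the upper limit of $T_L\nu/T_L\mu$ is at most $\e$ almost everywhere on $A$. Since $\mu(E\setminus A)<2\e$ and $\e$ is arbitrary, the claim follows. \qed

\subsection{Comparing measures on balls}
Let $\mu_0,\mu_1$ be as in Theorem \ref{th:upper}(2). We may assume that $\mu=\mu_0+\mu_1$ is a probability measure. Write $\mu_0-\mu_1=f\mu$. The integrand defining $T_L(f\mu)(x)$ is non-positive when $2^{-u}<r_0$, and it is always at most $1$. So $T_L(f\mu)(x)$ is bounded above uniformly in $L$.

By (\ref{eq:often}), almost every $x$ has infinitely many admissible $L$. Along them $T_L\mu(x)\to\infty$ and $T_L(f\mu)(x)/T_L\mu(x)\to f(x)$. Hence $f\le0$ almost everywhere, that is, $\mu_0\le\mu_1$.

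\subsection{The rule}
Let $N(x,r)$ be the number of sample points in $B(x,r)$, and let $N^1(x,r)$ be the number of those labelled $1$. Let $L_n=L_n(x)$ be the largest integer $L\ge2$ with
\[\tau_L\ge n^{-1/4}\quad\text{and}\quad N(x,2^{-L})\ge2\tau_Ln.\]
Define
\[\eta_n(x)=\int_0^{L_n}\frac{N^1(x,2^{-u})}{N(x,\lambda2^{-u})}\,du\Bigm/\int_0^{L_n}\frac{N(x,2^{-u})}{N(x,\lambda2^{-u})}\,du,\]
and put $\eta_n(x)=0$ if there is no such $L$. The rule predicts $1$ when $\eta_n(x)>1/2$. It is radial.

Fix a point $x$ satisfying (\ref{eq:often}) and the conclusion of Theorem \ref{th:diff} for $f=\eta$. By the Dvoretzky--Kiefer--Wolfowitz inequality and the Borel--Cantelli lemma, almost surely, for all large $n$ and all $r$,
\[\Bigl|\frac{N(x,r)}n-\mu(B(x,r))\Bigr|\le n^{-1/3},\qquad
\Bigl|\frac{N^1(x,r)}n-\int_{B(x,r)}\eta\,d\mu\Bigr|\le n^{-1/3}.\]
(For the second bound, regard the points labelled $0$ as being at distance $+\infty$.)

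Each $L$ in (\ref{eq:often}) eventually meets both conditions defining $L_n$, so $L_n\to\infty$. Furthermore,
\[\mu(B(x,2^{-L_n}))\ge2\tau_{L_n}-n^{-1/3}\ge\tau_{L_n}\ge n^{-1/4}.\]
Thus $L_n$ is admissible at $x$. Also, for $r\ge2^{-L_n}$, both deviations above are at most $n^{-1/12}\mu(B(x,r))$. It follows that
\[\eta_n(x)=\frac{T_{L_n}(\eta\mu)(x)}{T_{L_n}\mu(x)}+O(n^{-1/12})\to\eta(x).\]
By Fubini's theorem and dominated convergence, $\int\abs{\eta_n-\eta}\,d\mu\to0$ almost surely. This gives strong consistency and completes the proof of Theorem \ref{th:upper}.

\section{Proof of Theorem \ref{th:main}\label{s:main}}

We first put a signed measure on a tree so that the small balls centred at leaves have charge zero. We then adjust it so that balls centred at atoms have charge zero too, except at very small radii. Finally, we deal with those radii by replacing each atom with a smaller copy of the whole construction.

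\subsection{The tree}\label{ss:tree}

\subsubsection{Branching numbers}
Let $h_i=2^{-i}$, and let $b_i$ be the least power of $2$ that is at least $(i+J)\log^2(i+J)$. Here $J$ is a constant so large that
\[\sum_{i\ge1}\frac1{b_i}\le\frac1{32}\qquad\text{and}\qquad b_{i+1}\in\{b_i,2b_i\}\ \text{ for all }i\ge1.\]
Note that $b_1b_2\cdots b_L=(L!)^{1+o(1)}$.

\subsubsection{Hubs, twins and leaves}
Fix $j\ge1$. Take a rooted tree whose root has level $j$, and in which every vertex of level $i$ has $b_i$ children, of level $i+1$. For a vertex $t$, let $\abs t$ be its level, $t^-$ its parent, and $h_t=h_{\abs t}$.

Above each vertex $t$ place an edge of length $h_t$. It leads to $t^-$, or to a free end if $t$ is the root. At the midpoint of this edge attach a segment of length $h_t/2$. The vertex $t$, viewed as a point, is the \emph{hub} $y_t$. The free end of the attached segment is its \emph{twin} $z_t$. Completing the path metric $d_0$ adds one point for each infinite descending path. These points are the \emph{leaves}, and they form a Cantor set $K$.

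Let $S$ be the compact set of all leaves, hubs and twins. The \emph{height} is $H=0$ on leaves, and $H(y_t)=H(z_t)=h_t$. A point is \emph{below} $t$ if it is a leaf descending from $t$, or the hub or twin of a proper descendant of $t$. The \emph{branch} $P_t$ consists of $y_t$, $z_t$ and all points below $t$. The following facts are read off the tree.

\begin{enumerate}
\item[(a)] $d_0(y_t,z_t)=h_t$. If $u$ is below $t$, then
\[d_0(u,y_t)=h_t-H(u),\qquad d_0(u,z_t)=2h_t-H(u).\]
The diameter of $P_t$ is $2h_t$.
\item[(b)] If $v\notin P_t$, then $d_0(v,u)+H(u)$ is the same for all $u\in P_t$, and is at least $2h_t$. In particular, $v$ is equidistant from $y_t$ and $z_t$.
\item[(c)] Every other point of $S$ is at distance at least $h_t/2$ from $y_t$. Every other point of $S$ is at distance at least $h_t$ from $z_t$.
\end{enumerate}

\subsubsection{The signed measure}
Let $\nu$ be the uniform probability measure on $K$. It gives the leaves below a vertex of level $i$ the mass $m_i$, where $m_j=1$ and $m_{i+1}=m_i/b_i$. Put
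\[\sigma=\nu+\sum_tm_{\abs t+1}(\delta_{z_t}-\delta_{y_t}).\]
Then $\sigma(P_t)=m_{\abs t}$. The hubs of level $i$ have total mass $1/b_i$, and so do their twins.

\begin{lmm}\label{l:leaf}
If $x$ is a leaf and $0<r<2h_j$, then $\sigma(B(x,r))=0$.
\end{lmm}

\begin{proof}
Let $h_i\le r<2h_i$, and let $t$ and $t'$ be the ancestors of $x$ of levels $i$ and $i+1$. By (a), the ball contains $P_{t'}$ and $y_t$. It contains no leaf outside $P_{t'}$. It contains neither $z_t$ nor the hub or twin of any higher ancestor. If $s$ is not an ancestor of $x$, then by (b) the ball contains both or neither of $y_s,z_s$. So its charge is $\sigma(P_{t'})+\sigma\{y_t\}=m_{i+1}-m_{i+1}=0$.
\end{proof}

\subsection{Balls centred at atoms}

\subsubsection{Changing one distance for each twin}
For each $t$ other than the root, $d_0(z_t,y_{t^-})=h_t$. Define $d$ by
\[d(z_t,y_{t^-})=d(y_{t^-},z_t)=2h_t,\]
and by $d=d_0$ on all other pairs. This is a metric on $S$. Indeed, since $d\ge d_0$, only the triangle inequalities whose long side was changed need checking. By (c), any third point is at distance at least $h_t$ from both $z_t$ and $y_{t^-}$, so these hold.

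From now on balls refer to $d$. Those centred at leaves have not changed, and $P_t$ still has diameter $2h_t$.

\begin{lmm}\label{l:atoms}
Let $\abs t=i$ and $r<h_j$.
\begin{enumerate}
\item If $h_t/2\le r<h_t$, then $\sigma\bigl(B(y_t,r)\setminus\{y_t\}\bigr)=-b_im_{i+2}$.
\item If $r\ge h_t$, then $\sigma(B(y_t,r))=\sigma(B(z_t,r))=0$.
\end{enumerate}
\end{lmm}

\begin{proof}
Write $h=h_t$.

(1) The ball contains no leaves, no points outside $P_t$, and not $z_t$. It contains the hubs of the $b_i$ children of $t$, each of charge $-m_{i+2}$. Their twins are now at distance $h$, so they are excluded. Deeper hubs and twins enter the ball in cancelling pairs.

(2) Here $t$ is not the root. Let $x$ be a leaf below $t$. The ball $B(y_t,r)$ contains $P_t$, and $d(y_t,v)=d(x,v)-h$ for $v\notin P_t$ by (b). Therefore $B(y_t,r)=B(x,r+h)$. As $r+h<2h_j$, Lemma \ref{l:leaf} applies.

Now consider $z_t$. Every point outside $P_t$ is at distance at least $2h$ from it. For $y_{t^-}$ this is the definition of $d$. For any other such point, the path from $z_t$ passes through $y_{t^-}$, and (c) applies. The leaves below $t$ are at distance exactly $2h$. So for $h\le r<2h$ the ball $B(z_t,r)$ consists of the pair $y_t,z_t$ and of pairs $y_s,z_s$ below $t$, and its charge is zero.

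For $r\ge2h$, the ball contains $P_t$ and $y_{t^-}$, and $d(z_t,v)=d(x,v)-h$ for all remaining $v$. So it equals $B(x,r+h)$, and again has charge zero.
\end{proof}

\subsubsection{Double stars}
It remains to cancel the charge in Lemma \ref{l:atoms}(1). The \emph{double star} $D_q$ is the graph with two adjacent inner vertices, each joined to $q$ pendant vertices of its own. Give each inner vertex the weight $(1-q)/2$ and each pendant vertex the weight $1/2$. The weights add up to $1$, and their absolute values add up to $2q-1$. The closed neighbourhood of every vertex has weight $1-q/2$. (The case $q=2$ is the smallest of Davies's graphs.)

Replace each hub $y_t$ of level $i$ by a copy of $D_q$ with
\[q=2+2b_i/b_{i+1}\in\{3,4\}.\]
It has at most $10$ vertices. Put adjacent vertices at distance $h_t/2$ and non-adjacent ones at distance $h_t$. Let all of them inherit the distances from $y_t$ to other points. By (c), the result is still a metric.

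Distribute the charge $-m_{i+1}$ of $y_t$ in proportion to the weights. Every closed neighbourhood in the double star then has charge
\begin{equation}\label{eq:star}
-m_{i+1}(1-q/2)=m_{i+1}b_i/b_{i+1}=b_im_{i+2}.
\end{equation}

\subsubsection{The spaces $\Sigma_j$}
Delete the twin of the root. By (c), it lies in no ball of radius less than $h_j$ centred at another point. Replace the metric with $\min\{d,h_j\}$, which does not change such balls either. Divide the signed measure by its total charge, now $1-1/b_j$. Call the result $(\Sigma_j,\sigma_j)$.

The points of $\Sigma_j$ other than leaves are called \emph{marked}. A vertex $v$ of the double star at $t$ has \emph{order} $\ord v=\abs t+1$, and a twin has order $\ord z_t=\abs t$. All orders in $\Sigma_j$ exceed $j$. We have the following properties.

\begin{enumerate}
\item[(S1)] $\Sigma_j$ is compact, of diameter at most $h_j$. A marked point $v$ is at distance at least $h_{\ord v}$ from all other points.
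\item[(S2)] $\sigma_j(\Sigma_j)=1$. The total variation of $\sigma_j$ is at most $2$ on the leaves, and at most $1/2$ on the marked points.
\item[(S3)] $\sigma_j(B(u,r))=0$ whenever $0<r<h_j$ and either $u$ is a leaf, or $u$ is marked and $r\ge h_{\ord u}$.
\end{enumerate}

Property (S1) follows from (c). For (S2), the variation on the marked points is at most $2\sum_i(7+1)/b_i\le1/2$. Property (S3) combines Lemmas \ref{l:leaf} and \ref{l:atoms} with (\ref{eq:star}).

\subsection{Iterating the construction}

\subsubsection{The spaces $\Omega_j$}
Let $\Omega_j$ be the set of finite or infinite sequences $(u_1,u_2,\ldots)$ formed as follows. The first term lies in $\Sigma_j$. If $u_k$ is a leaf, the sequence stops. If $u_k$ is marked, it is followed by a term $u_{k+1}\in\Sigma_{\ord u_k}$.

The distance between two distinct sequences is the distance between their first differing terms. To verify the triangle inequality, look at the first position where three sequences do not all agree. If the three terms are distinct, use the metric of the space $\Sigma_i$ containing them. Otherwise two of the sequences share a marked term $v$. By (S1), these two are within $h_{\ord v}$ of each other, and at the same distance, at least $h_{\ord v}$, from the third.

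Thus $\Omega_j$ is $\Sigma_j$ with each marked point $v$ replaced by a copy of $\Omega_{\ord v}$.

The space $\Omega_j$ is compact. Given a sequence of its elements, pass to a subsequence whose first terms converge in $\Sigma_j$. If the limit is a leaf, the subsequence converges to that leaf. Otherwise the limit is marked, hence isolated, so the first terms are eventually constant, and we proceed to the second terms. If this never stops, a diagonal subsequence converges to an infinite sequence, because the orders strictly increase.

\subsubsection{The signed measures $\tilde\sigma_j$}
For marked terms $u_1,\ldots,u_k$, where $k\ge0$, the sequences $(u_1,\ldots,u_k,x)$ ending in a leaf form a copy of the set of leaves of $\Sigma_{\ord u_k}$. (For $k=0$, read $j$ in place of $\ord u_k$.) On this set put the restriction of $\sigma_{\ord u_k}$, multiplied by
\[\sigma_j\{u_1\}\,\sigma_{\ord u_1}\{u_2\}\cdots\sigma_{\ord u_{k-1}}\{u_k\}.\]
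Let $\tilde\sigma_j$ be the sum of all these signed measures. By (S2), its total variation is at most $2\sum_{k\ge0}2^{-k}=4$. On the copy of $\Omega_{\ord v}$ replacing $v\in\Sigma_j$, it equals $\sigma_j\{v\}\,\tilde\sigma_{\ord v}$.

The bounded sequence $e_j=\tilde\sigma_j(\Omega_j)-1$ satisfies $e_j=\sum_v\sigma_j\{v\}\,e_{\ord v}$. By (S2), $\sup\abs{e_j}\le\frac12\sup\abs{e_j}$. Hence $\tilde\sigma_j(\Omega_j)=1$ for all $j$.

\begin{lmm}\label{l:all}
Every ball in $\Omega_j$ of radius $0<r<h_j$ has charge zero.
\end{lmm}

\begin{proof}
Let $(u_1,u_2,\ldots)$ be the centre. Let $k$ be the first index such that either $u_k$ is a leaf or $h_{\ord u_k}\le r$. Then $u_k\in\Sigma_i$ for some $i$ with $r<h_i$.

By (S1), the ball consists of the sequences that begin with $u_1,\ldots,u_{k-1}$ and whose $k$-th term lies in the ball $B(u_k,r)$ of $\Sigma_i$. Since every $\tilde\sigma_l$ has total charge $1$, the charge of this set is a multiple of $\sigma_i(B(u_k,r))$. That is zero by (S3).
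\end{proof}

\subsection{The space $\Omega$ and the learning problem}
Let $\Omega$ be the disjoint union of two copies of $\Omega_1$, with all distances between the copies equal to $h_1=1/2$. Let $\tilde\sigma$ be $\tilde\sigma_1$ on one copy and $-\tilde\sigma_1$ on the other.

A closed ball of radius at least $1/2$ is the whole space, which has charge zero. Together with Lemma \ref{l:all}, this shows that $\tilde\sigma$ vanishes on all closed balls. By monotone convergence it vanishes on open balls as well.

Let $\mu_1$ and $\mu_0$ be the positive and negative parts of $\tilde\sigma$, normalized to be probability measures. They are mutually singular and agree on all balls. The statement about radial rules is Lemma \ref{l:blind}, with $E=\Omega$ and with $\iota$ exchanging the two copies.

\subsection{The dimension of $\Omega$}\label{ss:pieces}
For $i\ge1$, a \emph{piece of order $i$} is a subset of $\Omega$ of one of two kinds:
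\begin{itemize}
\item one of the copies of $\Omega_i$ arising in the construction;
\item inside a copy of $\Omega_j$ with $j<i$, the set of sequences whose first term comes from a given branch $P_t$ with $\abs t=i$.
\end{itemize}
By (a), (b) and (S1), a piece of order $i$ has diameter at most $2^{1-i}$, and is at distance at least $2^{-i}$ from its complement.

A piece of the first kind splits into $b_i$ branches and at most $10$ copies of $\Omega_{i+1}$, all pieces of order $i+1$. A piece of the second kind has the same parts and, in addition, the copy of $\Omega_i$ replacing the twin. So each piece of order $i$ splits into at most
\[c_i=2b_i+20\]
pieces of order $i+1$. Regard $\Omega$ itself as a piece of order $0$, with $c_0=2$.

We obtain nested partitions of $\Omega$. The one of order $L+1$ has at most $c_0c_1\cdots c_L=(L!)^{1+o(1)}$ members, each of diameter at most $2^{-L}$. Hence $\fdim\Omega\le1$. Equality follows from Theorem \ref{th:upper}, and Theorem \ref{th:main} is proved.

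\begin{rmrk}
The proofs locate the threshold more finely than the dimension does. Let $N(L)$ be the least number of sets of diameter at most $2^{-L}$ covering a space. Our example has $N(L)\le(CL\log^2L)^L$ for a constant $C$ and all $L\ge2$. In the other direction, the condition $N(L)=o\bigl((L/\log^3L)^L\bigr)$ gives (\ref{eq:often}) with $a=1$, by the argument of Proposition \ref{p:mass}. It therefore gives both conclusions of Theorem \ref{th:upper}. We have not determined the exact logarithmic correction.
\end{rmrk}

\section{Subsets of $\ell^p$\label{s:lp}}

Here we prove Theorem \ref{th:lp}.

\subsection{Below the threshold}
For $p=1$, apply Theorem \ref{th:upper}. Let $1<p\le2$, and choose $\lambda\in(2^{1/p},2]$ with $\fdim\Omega<1/\log\lambda$. By Section \ref{s:upper}, it is enough to verify $(P_\lambda)$.

Let $\phi$ be Schoenberg's embedding, so that $\Vert\phi(x)-\phi(y)\Vert^2=\Vert x-y\Vert_p^p$. Suppose that $x_1,\ldots,x_m\in B(y,r)$, $m\ge2$, are at pairwise distances greater than $\lambda r$. Then
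\[\binom m2\lambda^pr^p<\sum_{i<l}\Vert\phi(x_i)-\phi(x_l)\Vert^2\le m\sum_i\Vert\phi(x_i)-\phi(y)\Vert^2\le m^2r^p.\]
Hence $m<\lambda^p/(\lambda^p-2)$, as required.

\subsection{At the threshold}
Take the tree of Subsection \ref{ss:tree} with $j=1$, with its unmodified metric $d_0$. Attach to the root hub one more segment, of length $h_1$, with free end $w$. Consider $\sigma-\delta_w$ on $S\cup\{w\}$.

Every leaf is at distance $2h_1$ from $w$ and within $2h_1$ of all of $S$. So, by Lemma \ref{l:leaf}, $\sigma-\delta_w$ vanishes on all balls centred at leaves.

Now take a mirror copy of this tree with the opposite signed measure, and glue the two trees at the upper ends of their root edges. Let $\Omega$ be the union of the two copies of $S\cup\{w\}$. Seen from one copy, each hub of the other copy is at the same distance as its twin. All the leaves of the other copy are at the same distance as its point $w$. Therefore the combined signed measure vanishes on every ball centred at a leaf of either copy.

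Its total variation is at most $2(2+2/32)$, of which the leaves carry $2$. By Lemma \ref{l:blind}, with $E$ the set of all leaves, every radial rule has expected error at least
\[\frac12\cdot\frac{2}{2(2+1/16)}=\frac8{33}>\frac15.\]

It remains to embed $\Omega$. Subdivide the edges at the points where segments are attached, and index the coordinates of $\ell^p$ by the resulting edges and segments. Send $u\in\Omega$ to the vector whose $e$-th coordinate is $(\operatorname{length}e)^{1/p}$ if $e$ lies on the path from the gluing point to $u$, and $0$ otherwise. The induced metric is $d_0^{1/p}$, which has the same balls as $d_0$.

Cover $\Omega$ by the branches of level $k+1$ and the finitely many remaining points. This uses $(k!)^{1+o(1)}$ sets of $d_0$-diameter at most $2^{-k}$. With $k=\lceil pL\rceil$, we get $(L!)^{p+o(1)}$ sets of $\ell^p$-diameter at most $2^{-L}$. Thus $\fdim\Omega\le p$, and equality follows from the first part. \qed

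\begin{rmrk}
Measures on a subset of Hilbert space are always determined by their values on balls (see \cite{vD}). So, for $p=2$, the obstruction to radial rules appears although no Davies-type example exists. Their agreement on the critical value $1$ is a feature of general metric spaces.
\end{rmrk}

\section{An equivalent metric on $\R$ under which every radial rule fails\label{s:line}}

\begin{proof}[Proof of Corollary \ref{c:line}]
If $\rho$ has exponent $\kappa$, then a bounded interval is covered by $O((L!)^\kappa)$ sets of $\rho$-diameter at most $2^{-L}$. So $\fdim(\R,\rho)\le\kappa$, and the first assertion follows from Theorem \ref{th:upper}.

For the second, take $(\Omega,d)$ from Theorem \ref{th:main}, with the nested partitions of Subsection \ref{ss:pieces}. Put $\ell_0=1/2$ and $\ell_{i+1}=\ell_i/(2c_i)$. Then $\ell_{i+1}\le\ell_i/4$ and $\ell_i=(i!)^{-1-o(1)}$.

Assign to each piece of order $i$ a closed interval of length $\ell_i$. Do this so that the intervals of its parts lie inside it, at mutual distances at least $\ell_{i+1}$. This identifies $\Omega$ with a subset of $\R$. If the last piece containing both of two distinct points $x,y$ has order $i$, then
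\[2^{-i-1}\le d(x,y)\le2^{1-i},\qquad\ell_{i+1}\le\abs{x-y}\le\ell_i\le2^{-i-1}.\]

Consider the increasing concave function
\[\omega(\delta)=\delta+\sum_{i\ge0}2^{1-i}\min\{1,\delta/\ell_{i+1}\}.\]
It satisfies $2^{1-i}\le\omega(\ell_{i+1})\le2^{3-i}$. Thus $D(s,t)=\omega(\abs{s-t})$ is a metric on $\R$, and $\abs{x-y}\le d(x,y)\le D(x,y)$ on $\Omega$. Define
\[\rho(s,t)=\min\Bigl\{D(s,t),\ \inf_{x,y\in\Omega}\bigl[D(s,x)+d(x,y)+D(y,t)\bigr]\Bigr\}.\]
Because $d\le D$ on $\Omega$, the function $\rho$ satisfies the triangle inequality and equals $d$ on $\Omega$. Also,
\[\abs{s-t}\le\rho(s,t)\le\omega(\abs{s-t}),\]
so $\rho$ is a metric uniformly equivalent to the usual one.

If $\kappa>1$ and $L$ is large, then $(L!)^{-\kappa}\le\ell_{L+4}$, while $\omega(\ell_{L+4})\le2^{-L}$. Hence $\rho$ has exponent $\kappa$. The learning problem of Theorem \ref{th:main} is supported on $\Omega\subseteq(\R,\rho)$, and it has the required properties.
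\end{proof}

\end{document}
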